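# Minimizing unbuffered probability of exceedance by progressive hedging with branching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing the probability that a convex cost exceeds a threshold is a nonconvex problem, and buffered probability has been put forward as a tractable substitute. It is shown here that the probability itself can be minimized globally, over any number of stages, if a small shift in the threshold is accepted. The setting is an explicit finite scenario tree, with convex $L$-Lipschitz costs and convex constraints that confine each scenario's decisions to Euclidean norm at most $R$. For fixed $\varepsilon>0$, a randomized algorithm solves polynomially many convex subproblems and finds a policy whose probability of exceeding $\tau+\varepsilon LR$ is at most the least achievable probability of exceeding $\tau$. Constraints at single nodes are met exactly, and constraints linking the stages are met to within $\varepsilon R$. The degree of the polynomial depends on neither the horizon nor the dimension. It is $O(\varepsilon^{-2})$ when the costs are maxima of listed affine functions and the linking constraints are linear, which is optimal under the randomized exponential time hypothesis. For general convex data the degree is $\exp O(\varepsilon^{-1}\log\varepsilon^{-1})$, and a degree of $\exp\Omega(\varepsilon^{-1})$ is shown to be necessary.

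**Keywords** Multistage stochastic programming · Probability of failure · Buffered probability of exceedance · Chance constraints · Value-at-risk · Progressive hedging · Approximation schemes

**Mathematics Subject Classification** 90C15 · 90C26 · 90C60

## 1 Introduction

Reliability requirements are usually written in terms of the probability that a cost exceeds a threshold $\tau$. For a decision policy $x$, denote this probability of exceedance by $\mathrm{POE}_\tau(x)$. Optimization with it is NP-hard even for one stage and linear data [12]. Much effort has therefore gone into convex substitutes [15], among them the buffered probability $\mathrm{bPOE}_\tau(x)$ [13,17]. Rockafellar and Uryasev [18] showed that bPOE can be minimized in convex multistage problems by the progressive hedging algorithm of [19]. They began by asking about minimizing the probability of failure itself, and set that goal aside partly because it seemed to leave no way of exploiting convexity.

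The substitution has a price. The bPOE minimizer can fail far more often than necessary, even when it is judged at a relaxed threshold; Sect. 2 has an example. Sharper approximations are available for one stage [9,10], and there are guarantees for covering and related combinatorial problems that allow the failure probability to be inflated [21,23]. Multistage chance constraints have been treated by branch-and-cut [24], and progressive hedging has served as a heuristic for chance constraints [22], in both cases without a polynomial bound on the effort.

Our aim is to show that convexity can be exploited with no loss in probability. Suppose the costs are convex and $L$-Lipschitz, the constraints are convex, and feasible decisions along any scenario have Euclidean norm at most $R$. We compute a policy $x$ with

$$\mathrm{POE}_{\tau+\varepsilon LR}(x)\ \le\ \min\{\mathrm{POE}_\tau(x^*)\mid x^*\text{ feasible}\}. \tag{1.1}$$

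It satisfies the constraints at single nodes exactly, and those linking the stages to within $\varepsilon R$. For fixed $\varepsilon$, the number of convex subproblems is polynomial in the size of the scenario tree and its data. The degree is independent of the number of stages, the number of variables and the rarity of failure. Chance-constrained programs and the minimization of value-at-risk are covered as well.

For one stage, guarantees like (1.1) are familiar from learning with a margin [2,5] and from clustering with outliers [1]. A good decision is then determined by roughly $\varepsilon^{-2}$ scenarios, which can be enumerated. Repeating such an enumeration at every node of a tree would put the number of stages into the exponent. A small slack is also known to make chance constraints tractable in Markov decision processes with finitely many states and actions and a fixed number of additive costs [14]. There the accumulated costs form a low-dimensional state, which is not available here. The methods of [3,25] avoid exponential dependence on the horizon, but they rest on convex expectational formulations. We know of no earlier guarantee like (1.1) in which both the horizon and the dimension are unrestricted.

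The method has three ingredients. Progressive hedging obeys an error estimate in each scenario separately, and that estimate does not require the consensus step to be an average. The average can be replaced by a choice among random proposals, in such a way that a whole scenario sees only polynomially many combinations of choices. Dynamic programming then finds the best choices.

Section 2 sets up the problem and proves the scenario-wise estimate. Section 3 constructs the proposals, and Sect. 4 derives (1.1). Section 5 shows that the dependence on $\varepsilon$ cannot be much improved. For maxima of affine functions, many stages cost no more in the order of the exponent than one stage does. For general convex costs, many stages force the exponent to be exponential in $1/\varepsilon$. These are statements about complexity; the constants are large, and no practical speed is claimed.

## 2 Background in scenario trees and progressive hedging

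Information is described by a finite rooted tree. Its leaves are the scenarios $\xi$, with probabilities $\pi(\xi)$. Its other nodes are *decision nodes*, and the path to each leaf passes through $N$ of them, one per stage. A *policy* $x$ assigns to each decision node $v$ a vector $x_v\in X_v$, where $X_v$ is a nonempty closed convex subset of the decision space of that stage. Nonanticipativity is thus built in. The decisions along the path to $\xi$ form a vector $x(\xi)\in\mathbb R^n$. For a set $A$ of decision nodes we write $x_A=(x_v)_{v\in A}$ and $X_A=\prod_{v\in A}X_v$. Norms are Euclidean unless marked otherwise.

Each scenario has a finite, possibly empty, list of closed convex sets $C_j(\xi)\subset\mathbb R^n$, the *linking constraints*. A policy is *feasible* if $x(\xi)\in C_j(\xi)$ for all $\xi$ and $j$. Each scenario also has a cost $f(\cdot,\xi)=\max_i f_i(\cdot,\xi)$, given by finitely many convex functions on $\mathbb R^n$, possibly just one. We assume throughout that

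$$\begin{aligned}&\text{every } f_i(\cdot,\xi)\text{ is Lipschitz continuous with constant } L>0,\\ &\text{feasible policies exist, and all of them have }\|x(\xi)\|\le R\text{ for every }\xi,\end{aligned}\tag{2.1}$$

where $R>0$. The problem is to

$$\text{minimize } \mathrm{POE}_\tau(x)=\operatorname{prob}\{f(x(\xi),\xi)>\tau\}\ \text{ over feasible policies } x. \tag{2.2}$$

Its *size* $M$ is the total number of nodes, sets $C_j(\xi)$ and functions $f_i(\cdot,\xi)$. We speak of the *piecewise linear case* when every $C_j(\xi)$ is a halfspace and every $f_i(\cdot,\xi)$ is affine. This is the setting of joint linear chance constraints, with all coefficients allowed to be random.

The product $LR$ is the natural scale of the costs, and it need not grow with $N$. Suppose each stage's decision lies in a unit ball and $f$ is the average of $N$ stage costs, each 1-Lipschitz in the current and preceding decisions. Then one can take $R=\sqrt N$ and $L=\sqrt{2/N}$.

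**Example: the price of buffering.** Let $0<\delta<\gamma<1/4$, and take one stage with $x\in[0,1]$. Let the cost $F$ be $1-x$ with probability $\delta$, be $2\gamma x$ with probability $\delta/(4\gamma)$, and be $0$ otherwise. The minimum of $\mathrm{POE}_0$ is $\delta$, attained at $x=0$. Recall that $\mathrm{bPOE}_\gamma$ is the probability of the upper tail whose mean is $\gamma$. Here $EF<\gamma<E[F\mid F>0]$, so
$$\mathrm{bPOE}_\gamma(x)=EF/\gamma=\delta(1-x/2)/\gamma.$$
The unique minimizer is $x=1$, where $\mathrm{POE}_\gamma=\delta/(4\gamma)$. Buffering thus loses a factor of $1/(4\gamma)$ in comparison with (1.1).

Call a policy *$\varepsilon$-feasible* if

$$\|x(\xi)\|\le 4R\quad\text{and}\quad \operatorname{dist}(x(\xi),C_j(\xi))\le\varepsilon R\qquad\text{for all }\xi,\ j. \tag{2.3}$$

When there are no linking constraints, such a policy is feasible.

As is customary for decomposition methods, convex subproblems are regarded as solved exactly. A *step* is one of the following:

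- an elementary operation on real numbers, a draw of a standard normal variable, or an evaluation of some $f_i(\cdot,\xi)$;
- a projection onto some $C_j(\xi)$ or onto a level set of some $f_i(\cdot,\xi)$;
- a projection onto a set $X_A$, with $A$ part of one path, possibly intersected with one explicit inequality that bounds a sum of exponentials of affine functions.

A projection step reports it if the set is empty.

Consider now progressive hedging [19] with parameter $r=1$, in a scenario whose cost is the indicator of a nonempty closed convex set $D\subset\mathbb R^n$. Starting from $w^0=0$, it generates

$$\hat x^\nu=\operatorname{proj}_D(z^\nu-w^\nu),\qquad w^{\nu+1}=w^\nu+\hat x^\nu-z^{\nu+1}. \tag{2.4}$$

Ordinarily $z^{\nu+1}$ is obtained from the vectors $\hat x^\nu$ of all scenarios by conditional expectation. We leave that choice open. The vector

$$d^\nu=z^\nu-w^\nu-\hat x^\nu \tag{2.5}$$

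is normal to $D$ at $\hat x^\nu$, and it depends only on $D$ and $z^0,\dots,z^\nu$. The next estimate is a relative of the ergodic rate in [8].

**Lemma 1** *Let $x^*\in D$ and $\eta\ge0$. Let $z^0,\dots,z^K$ be any vectors such that $d^\nu\cdot(z^{\nu+1}-x^*)\le\eta\|d^\nu\|$ for $0\le\nu<K$. Then*

$$\operatorname{dist}\Big(\frac1K\sum_{\nu=1}^K z^\nu,\ D\Big)\le\eta+\frac1K\Big(\sum_{\nu=1}^K\|z^\nu-z^{\nu-1}\|^2\Big)^{1/2}. \tag{2.6}$$

*Proof* We have $d^\nu\cdot(x^*-\hat x^\nu)\le0$ and $\hat x^\nu-z^\nu=-d^\nu-w^\nu$. With the hypothesis, these give
$$d^\nu\cdot(z^{\nu+1}-z^\nu)\le(\eta+\|w^\nu\|)\|d^\nu\|-\|d^\nu\|^2 .$$
Since $w^{\nu+1}=z^\nu-z^{\nu+1}-d^\nu$, it follows that
$$\begin{aligned}\|w^{\nu+1}\|^2&\le\|z^{\nu+1}-z^\nu\|^2+2(\eta+\|w^\nu\|)\|d^\nu\|-\|d^\nu\|^2\\ &\le\|z^{\nu+1}-z^\nu\|^2+(\eta+\|w^\nu\|)^2 .\end{aligned}$$
Induction and the triangle inequality in $\mathbb R^2$ yield
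$$\|w^K\|\le K\eta+\Big(\sum_{\nu=1}^K\|z^\nu-z^{\nu-1}\|^2\Big)^{1/2}.$$
Finally, $w^K/K$ is the average of $\hat x^0,\dots,\hat x^{K-1}$, which lies in $D$, minus the average of $z^1,\dots,z^K$. □

## 3 Replacing averaging by branching

We do not know in which scenarios an optimal policy succeeds, so we prepare for all possibilities together. In this section each scenario $\xi$ has a finite list of nonempty closed convex sets in $\mathbb R^n$, its *targets*. The number $M$ is any bound on the total number of nodes and targets.

A *catalog* consists of a finite set of *entries* at each decision node. An entry at $v$ carries a vector in $X_v$. Unless $v$ is the root, the entry also has a *predecessor* among the entries at the parent of $v$. A policy *belongs to the catalog* if it is obtained by selecting one entry at each decision node, in such a way that the predecessor of every selected entry is also selected. A small catalog can contain exponentially many policies, because selections in different branches are independent.

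We seek a small catalog containing a policy that comes close to all the targets met by an unknown policy $x^*$ with $\|x^*(\xi)\|\le R$. Moving the origin at each node to the least-norm element of $X_v$ does not increase the norm of any element of $X_v$. After also rescaling, we may suppose during the construction that

$$0\in X_v\ \text{ for all } v,\qquad R=1. \tag{3.1}$$

The first obstacle is that even two choices per stage would produce $2^N$ entries. We therefore group the nodes, by a refinement of the heavy-path idea of [20].

Let $s(v)$ be the number of nodes in the subtree rooted at $v$, and put $\ell=\log_2s(\text{root})$, so that $1\le\ell\le\log_2M$. The *spine* headed by a decision node $v$ consists of the nodes $u$ in its subtree with $s(u)>s(v)/2$. It is a downward path of decision nodes. Its *exits* are the children of its nodes that do not belong to it. Take the spine headed by the root, then the spines headed by those of its exits that are decision nodes, and so on. This partitions the decision nodes into spines.

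A *block* is a nonempty segment $P$ of one of these spines together with a positive integer *weight* $m$, subject to one condition. If $u$ is the top node of $P$, then the bottom node of $P$ must be the parent of an exit $w$ with $s(w)\ge2^{-m}s(u)$. Exits have disjoint subtrees, so at most $2^m$ blocks have a given top node and weight $m$.

**Lemma 2** *Suppose $\|x^*(\xi)\|\le1$ for all $\xi$. Then the decision nodes can be partitioned into blocks so that every block $P$, of weight $m$, has $\|x_P^*\|^2\le m/\ell$, and the blocks meeting the path of any one scenario have total weight at most $8\ell$. In particular,*

$$\sum_{P\text{ meeting the path of }\xi}\|x^*_P\|^2\le8\qquad\text{for every }\xi. \tag{3.2}$$

*Proof* Consider a spine with head $v$. For an exit $w$, let $[v,w)$ be the path from $v$ to the parent of $w$, and put
$$\Delta(w)=\log_2\frac{s(v)}{s(w)}+\ell\,\|x^*_{[v,w)}\|^2\ \ge1 .$$
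For $a=0,1,\dots$, let $I_a$ be the union of the paths $[v,w)$ over the exits with $\Delta(w)\le2^a$, and let $I_{-1}=\emptyset$. These are increasing initial segments of the spine. They eventually exhaust it, because its bottom node has an exit.

Give each nonempty $P_a=I_a\setminus I_{a-1}$ the weight $m=2^a$. For such $a$ we have $I_a=[v,w)$ for an exit with $\Delta(w)\le m$. Hence $s(w)\ge2^{-m}s(v)$, which makes $P_a$ a block, and $\|x^*_{P_a}\|^2\le m/\ell$.

Suppose a scenario leaves the spine through $w$, and let $a\ge0$ be least with $\Delta(w)\le2^a$. Within this spine the scenario meets only blocks among $P_0,\dots,P_a$, whose total weight is less than $4\Delta(w)$. Along the successive spines of the scenario the logarithms telescope, so the numbers $\Delta(w)$ add up to $\ell+\ell\|x^*(\xi)\|^2\le2\ell$. □

The partition depends on $x^*$, but the part of it seen by one scenario can be enumerated. A *chain* is a sequence of blocks $P_1,\dots,P_t$ of total weight at most $8\ell$ with the following properties. The top of $P_1$ is the root, and the top of each later block lies outside the preceding block but has its parent inside it. The blocks of a chain are disjoint, and $t\le8\ell$. The chain *covers* $\xi$ if the parent of $\xi$ lies in $P_t$. In that case its blocks contain every decision node on the path of $\xi$.

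There are at most $M^{17}$ chains. Indeed, there are at most $M$ choices for the top of the last block and at most $2^{8\ell}$ sequences of weights. Given these, each block determines the top of the next, and there are at most $\prod 2^m\le2^{8\ell}$ choices for the blocks.

Fix $\eta\in(0,1]$ and a number $K$ of iterations, and set

$$H_1=M^{18},\quad H_{\nu+1}=H_\nu^{262/\eta^2},\quad Q_\nu=H_\nu^{130/\eta^2},\quad \sigma_\nu^2=\frac{\eta^2}{16\ln H_\nu},\quad\lambda_\nu=\frac{8\ln H_\nu}{\eta}. \tag{3.3}$$

A *$\nu$-record* is a chain $P_1,\dots,P_t$ together with positive integer indices $J^\mu_1,\dots,J^\mu_t$ for each iteration $\mu=1,\dots,\nu$, such that

$$J^\mu_1J^\mu_2\cdots J^\mu_t\le Q_\mu\qquad\text{for }\mu=1,\dots,\nu. \tag{3.4}$$

Deleting the last iteration, or the last of several blocks, leaves a record. The number of sequences satisfying (3.4) for one $\mu$ is at most $Q_\mu^2(\sum_{J\ge1}J^{-2})^t\le Q_\mu^2M^8$. By induction,

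$$\text{the number of }\nu\text{-records is at most } H_{\nu+1}/M. \tag{3.5}$$

The algorithm attaches vectors $z_v^0,\dots,z_v^\nu\in X_v$ to the nodes of each $\nu$-record, consistently with both kinds of deletion.

**Progressive hedging algorithm, branching version** *Start with $z^0=0$ on every chain. For $\nu=1,\dots,K$ proceed as follows.*

(a) *For every $(\nu-1)$-record, every scenario $\xi$ that it covers and every target $D$ of $\xi$, calculate $d^{\nu-1}$ from $z^0(\xi),\dots,z^{\nu-1}(\xi)$ by* (2.4)–(2.5). *If it is nonzero, put the pair $(\xi,g)$ with $g=d^{\nu-1}/\|d^{\nu-1}\|$ into a list $G_\nu$. Regard $g$ as indexed by the decision nodes, with zero components off the path of $\xi$. For a set $A$ of decision nodes and a vector $e$ indexed by $A$, define*

$$\Psi_A(e)=\sum_{(\xi,g)\in G_\nu}\exp\Big(\lambda_\nu\,g_A\cdot e-\tfrac12\lambda_\nu^2\sigma_\nu^2\|g_A\|^2\Big). \tag{3.6}$$

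(b) *Draw fresh independent standard normal vectors $\zeta_v^J$ for all decision nodes $v$ and indices $J\le Q_\nu$. Treat the $\nu$-records in order of increasing length $t$. Let $P$ be the last block of the record, $J=J_t^\nu$ its newest index, and $A$ the union of the earlier blocks. The vectors $y_A$ and $z_A^\nu$ are inherited from the record without its last block. Put*

$$\begin{aligned}y_P&=z_P^{\nu-1}+\sigma_\nu\zeta_P^J,\\ U&=\big\{u\in X_P\ \big|\ \Psi_{A\cup P}(z_A^\nu-y_A,\ u-y_P)\le4^tH_\nu\big\},\end{aligned} \tag{3.7}$$

*and take $z_P^\nu=\operatorname{proj}_U(z_P^{\nu-1})$. If $U$ is empty, take $z^\nu_P=z_P^{\nu-1}$.*

The set $U$ is closed and convex, and $|G_\nu|\le H_\nu$ by (3.5). When all targets are halfspaces we simplify the algorithm by taking $K=1$ and letting $G_1$ consist of their outward unit normals, paired with their scenarios.

In high dimension the proposal $y_P$ is far from $x_P^*$. It only has to resemble $x_P^*$ in the directions listed in $G_\nu$, and the projection discards the rest of the noise. The next proof uses an exponential potential in the manner of [16], the Gaussian change of measure behind the dual Sudakov inequality [11], and the device of describing a sample by its position in a random list, as in [7].

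Fix a policy $x^*$ with $\|x^*(\xi)\|\le1$ for all $\xi$, and fix a partition from Lemma 2. Each block of the partition ends a chain, formed by the blocks met on the way to it from the root. An assignment of indices to the blocks of the partition, for iterations $1,\dots,\nu$, is *admissible* if it makes all these chains into $\nu$-records. It then defines policies $z^0,\dots,z^\nu$ on the whole tree.

**Lemma 3** *Condition on the draws made before iteration $\nu$. Suppose an admissible assignment through iteration $\nu-1$ has $\|z_P^{\nu-1}-x_P^*\|\le\|x_P^*\|$ for all blocks $P$ of the partition. With probability at least $1-M^{-18/\eta^2}$, it has an admissible extension to iteration $\nu$ such that*

$$g\cdot\big(z^\nu(\xi)-x^*(\xi)\big)\le\eta\qquad\text{for all }(\xi,g)\in G_\nu, \tag{3.8}$$

$$\|z_P^\nu-z_P^{\nu-1}\|^2+\|z_P^\nu-x_P^*\|^2\le\|z_P^{\nu-1}-x_P^*\|^2\qquad\text{for all }P. \tag{3.9}$$

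*Proof* Drop the subscript $\nu$ from $H,Q,\sigma,\lambda$. Imagine that $\zeta^J_v$ has been drawn for every positive integer $J$, so that rule (3.7) makes sense for all indices. We first choose the indices and afterwards check (3.4).

Work down from the root, maintaining the following property. If $A$ is the union of a chain of $t$ blocks of the partition, then

$$\Psi_A(z_A^\nu-y_A)\le4^tH\qquad\text{and}\qquad\Psi_A(y_A-x_A^*)\le4^tH. \tag{3.10}$$

For $t=0$ both left sides equal $|G_\nu|\le H$. Suppose (3.10) holds for a chain of $t-1$ blocks with union $A$, and let $P$ be a next block. Let $\Gamma$ be the set of vectors $y_P$ for which

$$\begin{aligned}\Psi_{A\cup P}(z_A^\nu-y_A,\ x_P^*-y_P)&\le4^tH,\\ \Psi_{A\cup P}(y_A-x_A^*,\ y_P-x_P^*)&\le4^tH.\end{aligned} \tag{3.11}$$

Let $\mu_1$ and $\mu_0$ be the normal laws with covariance $\sigma^2I$ and means $x_P^*$ and $z_P^{\nu-1}$, respectively. Under $\mu_1$, the factor that $P$ contributes to each term of (3.11) has expectation 1. Each left side of (3.11) therefore has expectation at most $4^{t-1}H$, and Markov's inequality gives $\mu_1(\Gamma)\ge1/2$. By the Cauchy–Schwarz inequality,

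$$\frac14\le\mu_0(\Gamma)\int\Big(\frac{d\mu_1}{d\mu_0}\Big)^2d\mu_0=\mu_0(\Gamma)\exp\frac{\|x_P^*-z_P^{\nu-1}\|^2}{\sigma^2}. \tag{3.12}$$

Give $P$ the first index $J_P$ whose proposal lies in $\Gamma$; one exists almost surely. The first inequality in (3.11) then says that $x_P^*\in U$, so (3.9) is the usual inequality for a projection. The fact that $z_P^\nu\in U$ and the second inequality in (3.11) give (3.10) for $A\cup P$.

Now let $(\xi,g)\in G_\nu$, and apply (3.10) to the chain of the partition that covers $\xi$. We have $4^tH\le M^{16}H\le H^2$ and $\frac12\lambda^2\sigma^2=2\ln H$. Keeping only the term of $(\xi,g)$, we find that each of $g\cdot(z^\nu(\xi)-y(\xi))$ and $g\cdot(y(\xi)-x^*(\xi))$ is at most $4\ln H/\lambda=\eta/2$. This proves (3.8).

It remains to bound the indices. The proposals for $P$ are independent with law $\mu_0$. They are also independent of the draws on the earlier blocks of its chain, which determine $\Gamma$. Given those draws, $J_P$ is geometric, with mean at most $4\exp(\|x_P^*\|^2/\sigma^2)$ by (3.12). Successive conditioning and (3.2) give, for the chain covering any one scenario,
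$$E\prod_PJ_P\le4^{8\ell}e^{8/\sigma^2}\le M^{16}H^{128/\eta^2}.$$
The probability that this product exceeds $Q$ for some scenario is thus at most $M^{17}H^{-2/\eta^2}\le M^{-18/\eta^2}$. Every chain of the partition is an initial part of one that covers a scenario, so outside this event the extension is admissible. □

From now on, with $c$ a sufficiently large absolute constant, let

$$\kappa(\varepsilon)=\begin{cases}c/\varepsilon^2&\text{when all targets are halfspaces},\\ (c/\varepsilon)^{c/\varepsilon}&\text{in general}.\end{cases} \tag{3.13}$$

**Theorem 1** *Let $\varepsilon\in(0,1]$. In at most $nM^{\kappa(\varepsilon)}$ steps, with projections onto targets counted as steps, one can construct a random catalog with at most $M^{\kappa(\varepsilon)}$ entries and the following property. For each policy $x^*$ with $\|x^*(\xi)\|\le R$ for all $\xi$, with probability at least $1/2$ the catalog contains a policy $z$ such that, for all scenarios $\xi$ simultaneously,*

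$$\|z(\xi)\|\le4R,\qquad\operatorname{dist}(z(\xi),D)\le\varepsilon R\ \text{ for every target } D\text{ of }\xi\text{ containing }x^*(\xi). \tag{3.14}$$

*Proof* Normalize as in (3.1). Run the algorithm with $K=1$ and $\eta=\varepsilon$ for halfspaces, and with $K=\lceil6/\varepsilon\rceil$ and $\eta=\varepsilon/2$ otherwise.

The entries at $v$ are the $K$-records whose last block contains $v$. Each carries the vector $K^{-1}\sum_{\nu=1}^Kz_v^\nu\in X_v$. Its predecessor is the same record if the parent of $v$ lies in the last block, and otherwise is the record with that block deleted. By (3.5), the number of entries is at most
$$H_{K+1}=M^{18(262/\eta^2)^K}.$$
The work is at most $n$ times a fixed power of this number.

Given $x^*$, apply Lemma 3 for $\nu=1,\dots,K$. Its hypothesis holds initially because $z^0=0$, and it is preserved by (3.9). All the applications succeed with probability at least $1-KM^{-18/\eta^2}\ge1/2$. The policy $z=K^{-1}\sum_{\nu=1}^K z^\nu$ then belongs to the catalog. From (3.9) and (3.2),

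$$\|z(\xi)-x^*(\xi)\|^2\le8,\qquad\sum_{\nu=1}^K\|z^\nu(\xi)-z^{\nu-1}(\xi)\|^2\le8. \tag{3.15}$$

In the original coordinates the first inequality gives $\|z(\xi)\|\le(1+\sqrt8)R\le4R$.

Let $D$ be a target of $\xi$ containing $x^*(\xi)$. In the halfspace case, (3.8) gives $\operatorname{dist}(z(\xi),D)\le\varepsilon$ directly. In the general case, step (a) ran through all records, including those of the chosen assignment. Hence $G_\nu$ contains the normalization of the vector $d^{\nu-1}$ generated by $D$ and $z^0(\xi),\dots,z^{\nu-1}(\xi)$, unless that vector vanishes. So (3.8) supplies the hypothesis of Lemma 1, and with (3.15) we get
$$\operatorname{dist}(z(\xi),D)\le\eta+\sqrt8/K\le\varepsilon.\qquad\square$$

## 4 Application to probability of exceedance

Return to problem (2.2). As the targets of $\xi$, take the sets $C_j(\xi)$ and the level sets $\{u\mid f_i(u,\xi)\le\tau\}$, omitting any that are empty or all of $\mathbb R^n$. In the piecewise linear case these are halfspaces. For $u\in\mathbb R^n$ define

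$$\varphi(u,\xi)=\begin{cases}\infty&\text{if }\|u\|>4R\text{ or }\operatorname{dist}(u,C_j(\xi))>\varepsilon R\text{ for some }j,\\ \pi(\xi)&\text{otherwise, if } f(u,\xi)>\tau+\varepsilon LR,\\ 0&\text{otherwise}.\end{cases}$$

**Problem Reformulation** *In place of* (2.2),

$$\textit{minimize }\sum_\xi\varphi(z(\xi),\xi)\ \textit{ over the policies } z\textit{ in the catalog of Theorem 1}. \tag{4.1}$$

This problem can be solved exactly by a backward recursion. An entry $b$ at $v$ determines, through its predecessors, the decisions $z^b$ from the root to $v$. Put

$$V(b)=\begin{cases}\displaystyle\sum_{\xi\text{ child of }v}\varphi(z^b,\xi)&\text{in the last stage},\\[2mm] \displaystyle\sum_{w\text{ child of }v}\min\{V(b')\mid b'\text{ an entry at }w\text{ with predecessor }b\}&\text{in earlier stages},\end{cases} \tag{4.2}$$

where $\min\emptyset=\infty$. The least value of $V$ at the root is the optimal value in (4.1), and tracing the minimizers gives a solution.

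**Theorem 2** *Assume* (2.1) *and let $\varepsilon\in(0,1]$. With probability at least $1/2$, solving* (4.1) *yields an $\varepsilon$-feasible policy $x$ such that*

$$\mathrm{POE}_{\tau+\varepsilon LR}(x)\le\min\{\mathrm{POE}_\tau(x^*)\mid x^*\textit{ feasible}\}.$$

*The number of steps is at most $nM^{c/\varepsilon^2}$ in the piecewise linear case and at most $nM^{(c/\varepsilon)^{c/\varepsilon}}$ in general, where $c$ is an absolute constant.*

*Proof* An optimal $x^*$ exists because the objective takes finitely many values. Let $z$ be as in Theorem 1. It is $\varepsilon$-feasible by (3.14). If $f(x^*(\xi),\xi)\le\tau$, then $z(\xi)$ is within $\varepsilon R$ of the $\tau$-level set of every $f_i(\cdot,\xi)$, and so $f(z(\xi),\xi)\le\tau+\varepsilon LR$. The optimal value in (4.1) is therefore at most $\mathrm{POE}_\tau(x^*)$.

Any policy with finite value in (4.1) is $\varepsilon$-feasible, and that value is its $\mathrm{POE}_{\tau+\varepsilon LR}$. The recursion takes $O(nM)$ steps per entry, which is absorbed by enlarging $c$. □

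Keeping the best of $k$ independent runs raises the success probability to at least $1-2^{-k}$. The same construction applies to the other standard problems involving probability of failure.

**Corollary** *Assume* (2.1), *and let $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$. Each of the following can be found with probability at least $1/2$ in $n(M/\varepsilon)^{\kappa(\varepsilon)}$ steps, where the first case of* (3.13) *applies to piecewise linear data.*

(a) (Chance constraints) *Let $f^0$ be a second cost of the same kind as $f$, with its pieces counted in $M$. Suppose some feasible policy has $\mathrm{POE}_\tau\le1-\alpha$, and let $\omega$ be the least expected $f^0$-cost of such a policy. One can find an $\varepsilon$-feasible policy with $\mathrm{POE}_{\tau+\varepsilon LR}\le1-\alpha$ and expected $f^0$-cost at most $\omega+3\varepsilon LR$.*

(b) (Value-at-risk) *One can find an $\varepsilon$-feasible policy whose cost has $\alpha$-quantile at most $2\varepsilon LR$ above the least $\alpha$-quantile of any feasible policy.*

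(c) (Exact feasibility) *Suppose a policy $x^\circ$ and a radius $\rho>0$ are known such that each $C_j(\xi)$ contains the ball of radius $\rho$ about $x^\circ(\xi)$. One can find a feasible policy satisfying* (1.1) *with the shift $\varepsilon LR$ replaced by $(1+5R/\rho)\varepsilon LR$.*

*Proof* (a) Subtract constants so that $f^0(0,\xi)=0$. Add as targets the nontrivial level sets of the pieces of $f^0$ at the levels $j\varepsilon LR$, for integers $|j|\le\lceil1/\varepsilon\rceil$. An optimal $x^*$ exists by compactness. The corresponding $z$ of Theorem 1 satisfies the relaxed chance constraint, as in Theorem 2, and has
$$f^0(z(\xi),\xi)\le f^0(x^*(\xi),\xi)+2\varepsilon LR\qquad\text{for all }\xi.$$

For each catalog policy, round each scenario's contribution to the expected $f^0$-cost up to a multiple of $\varepsilon LR/M$. This adds at most $\varepsilon LR$ in total. Since $|f^0|\le4LR$ on $\varepsilon$-feasible policies, partial sums of rounded contributions take $O(M/\varepsilon)$ values. In (4.2), store the least failure probability for each such sum, and combine the children of a node one at a time. At the root, choose the least sum whose failure probability is at most $1-\alpha$.

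(b) The optimal quantile $\tau^*$ is within $LR$ of the $\alpha$-quantile of $f(0,\cdot)$. Apply Theorem 2 to a grid of thresholds with spacing $\varepsilon LR$ covering that range, and keep the output with the least quantile. One threshold lies in $[\tau^*,\tau^*+\varepsilon LR]$, and for it the optimal value of (2.2) is at most $1-\alpha$.

(c) Replace the policy $x$ of Theorem 2 by $(1-\theta)x+\theta x^\circ$, where $\theta=\varepsilon R/(\rho+\varepsilon R)$. Write $x(\xi)=u+e$ with $u\in C_j(\xi)$ and $\|e\|\le\varepsilon R$. The new decision vector is a convex combination of $u$ and $x^\circ(\xi)+(1-\theta)e/\theta$, both of which lie in $C_j(\xi)$. Each cost changes by at most $5\theta LR$. □

**Remark** Some tolerance or regularity in the linking constraints is necessary. Take a formula in $k$ Boolean variables with three literals per clause. Let the first-stage decision be $k^{-1/2}p$, where $p\in[0,1]^k$ and the fractional literals in each clause must sum to at least 1. At the $i$th of $k$ second-stage nodes, link the decision $u\in[0,1]$ to the first by $u=p_i$. Follow that node by two scenarios with costs $u$ and $1-u$, all scenarios being equally likely. Here $L=1$ and $R=\sqrt2$.

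A satisfiable formula gives $\min\mathrm{POE}_0=1/2$. Conversely, a feasible policy with $\mathrm{POE}_\gamma\le1/2$ for some $\gamma<1/3$ has every $p_i$ within $\gamma$ of $\{0,1\}$, and rounding $p$ satisfies the formula. Achieving (1.1) with exact feasibility is therefore NP-hard already for two stages and $\varepsilon=1/5$.

## 5 Lower bounds on the exponents

By a *scheme* we mean a method that, given $\varepsilon$ and a problem satisfying (2.1), returns with probability at least $1/2$ an $\varepsilon$-feasible policy satisfying (1.1). The randomized exponential time hypothesis (ETH) asserts that 3-satisfiability in $k$ variables has no bounded-error algorithm running in time $2^{o(k)}$. We use two known facts.

- Under ETH, the existence of a $k$-clique in a graph with $m$ vertices cannot be decided in time $F(k)m^{o(k)}$ for any computable $F$ [4].
- There is a constant $\beta\in(0,1)$ for which the following is NP-hard [6]. Given a formula with three literals per clause and each variable in exactly five clauses, distinguish the case that it is satisfiable from the case that every assignment violates at least a fraction $\beta$ of the clauses.

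Part (a) below adapts the clique reduction of [5]. Parts (b) and (c) describe an effect that arises only with many stages. Running times in (a) and (c) are understood up to a fixed polynomial factor in the input length.

**Theorem 3** *The following hold even for equally likely scenarios and no linking constraints.*

(a) *Under randomized ETH, no scheme runs in time $F(\varepsilon)M^{o(1/\varepsilon^2)}$, with $F$ computable, on one-stage piecewise linear problems.*

(b) *Fix $\varepsilon\le1/240$. Suppose a scheme has access to the costs only through values, subgradients and projections onto level sets. Then there are problems with $M$ arbitrarily large and $n\le M$ on which it needs at least $M^{\kappa}$ such calls, where $\kappa=4^{1/(80\varepsilon)-3}$.*

(c) *Under randomized ETH, no scheme runs in time $M^{\exp o(1/\varepsilon)}$, even if all costs are explicit sums of maxima of affine functions.*

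*Proof* Throughout, $\tau=0$ and $\gamma=\varepsilon LR$. A scenario *succeeds* under a policy if its cost is at most $\gamma$.

For (a), take a graph with $m$ vertices. By adding universal vertices we may suppose that the desired clique size $k$ is a square. The decision is $k^{-1/2}(p_1,\dots,p_k)$, with each $p_i$ a probability vector on the vertices. For each $i$ and each vertex $a$ there is a scenario with cost $k^{-1/2}(1-p_i(a))$. One further scenario has cost
$$k^{-1/2}\max\{p_i(a)+p_j(b)-1\mid i\ne j,\ a\text{ and }b\text{ equal or nonadjacent}\}.$$
Take $R=1$, $L=2$ and $\varepsilon=1/(8\sqrt k)$, and note that $M=O(k^2m^2)$.

A $k$-clique gives a decision with $k+1$ nonpositive costs. Conversely, success in scenario $(i,a)$ means $p_i(a)\ge3/4$, which holds for at most one $a$ for each $i$. So $k+1$ successes select one vertex for every $i$ and include the further scenario. This forces the selected vertices to form a clique, and (a) follows.

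Parts (b) and (c) share a construction. The decision nodes form a complete 4-ary tree of depth $T$, whose $k=4^T$ bottom nodes will be called *sites*. Let $I(v)$ be the set of sites at or below $v$. For an integer $q\ge2$, the decision at $v$ is
$$x_v=|I(v)|^{-1/2}(p_{v,i})_{i\in I(v)},$$
where each $p_{v,i}$ is a probability vector on $\{1,\dots,q\}$. Thus $\|x_v\|\le1$. A site $i$, reached by the path $v_0,\dots,v_T=i$ from the root $v_0$, is followed by $q+2$ scenarios:

- a *choice* scenario with cost $1-p_{i,i}(a)$, for each $a\in\{1,\dots,q\}$;
- a *copying* scenario with cost $\sum_{t=1}^T|I(v_t)|^{-1}\sum_{j\in I(v_t)}\|p_{v_t,j}-p_{v_{t-1},j}\|_\infty$;
- a *checking* scenario with cost $h(x_{v_0})$, where $h$ is a convex 5-Lipschitz function to be specified.

The $t$th term of the copying cost is a seminorm bounded by $\|x_{v_t}\|+2\|x_{v_{t-1}}\|$. We may therefore take $R=\sqrt{T+1}$ and $L=5\sqrt{T+1}$, so that $\gamma=5\varepsilon(T+1)$.

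For a word $a=(a_i)\in\{1,\dots,q\}^k$, let $u^a=k^{-1/2}(e_{a_i})_i$, where $e_1,\dots,e_q$ are the coordinate vectors. If $h(u^a)\le0$, the policy $p_{v,i}=e_{a_i}$ has $3k$ nonpositive costs.

Conversely, suppose $\gamma<1/2$ and a policy has at least $3k$ successes. At most one choice scenario can succeed at a site. Hence exactly one succeeds at each site, which defines a word $b$, and all copying and checking scenarios succeed. Averaging the copying costs over the sites and using the triangle inequality gives $k^{-1}\sum_i\|p_{v_0,i}-p_{i,i}\|_\infty\le\gamma$. Consequently,

$$\frac1k\sum_i\|p_{v_0,i}-e_{b_i}\|_\infty\le2\gamma,\qquad h(x_{v_0})\le\gamma. \tag{5.1}$$

For (b), take $T=\lfloor1/(80\varepsilon)\rfloor-1\ge2$, so that $\gamma\le1/16$. Greedy selection gives a set $W$ of at least $q^k/(2^kq^{k/2})=(\sqrt q/2)^k$ words, any two of which agree in at most $k/2$ positions. Let
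$$D_0=\{u\in\mathbb R^{kq}\mid u^b\cdot u\le3/4\text{ for all words }b\}.$$
For $a\in W$, obtain $D_a$ from $D_0$ by dropping the inequalities that $u^a$ violates. These belong to the words agreeing with $a$ in more than $3k/4$ positions, so no inequality is dropped for two different members of $W$. Problem $a$ has $h=\operatorname{dist}(\cdot,D_a)$. On it the scheme must deliver $3k$ successes with probability at least $1/2$.

Every call concerning $h$ can be answered from the projection of the query point onto $D_a$, using the subgradient $0$ inside that set. By the optimality conditions and Carathéodory's theorem for cones, the projection of a point onto $D_0$ is also its projection onto a polyhedron defined by at most $kq$ of the inequalities. It therefore coincides with the projection onto $D_a$ for all but at most $kq$ words $a\in W$.

Suppose the scheme makes at most $B$ calls. Fix its random choices and run it, for at most $B$ calls, with $h=\operatorname{dist}(\cdot,D_0)$. For all but at most $Bkq$ words $a$, the run on problem $a$ is identical to this one. If its output has $3k$ successes in problem $a$, then (5.1) gives
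$$u^b\cdot x_{v_0}\ge7/8,\qquad \operatorname{dist}(x_{v_0},D_a)\le1/16,$$
where $b$ is determined by the output alone. The inequality of $b$ must then have been dropped from $D_a$, and this happens for at most one $a$.

Averaging over $a$ and the random choices, we get $(Bkq+1)/|W|\ge1/2$. For fixed $k\ge16$ and $q\to\infty$, the bound $B$ thus grows at least like $q^{k/2-1}$, while $n\le M=O(kq)$. Eventually $B\ge M^{k/4}$, and $k/4\ge4^{1/(80\varepsilon)-3}$. This proves (b).

For (c), take $q=2$ and a formula of the kind in [6] with $k'$ variables. Choose $T$ with $k'\le k<4k'$, and identify the variables with $k'$ of the sites. A literal is then a pair $(i,a)$. Put
$$h(x_{v_0})=\frac1k\sum_{\text{clauses}}\max\Big\{0,\ 1-\sum_{(i,a)\text{ in the clause}}p_{v_0,i}(a)\Big\}.$$
Each variable occurs five times. A change in the root decision therefore changes $h$ by at most $5/k$ times the sum of the $\ell^\infty$-changes in the vectors $p_{v_0,i}$. In particular $h$ is 5-Lipschitz.

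Choose $\varepsilon$ so that $\gamma=\beta/32$. If the formula is satisfiable, the scheme delivers $3k$ successes with probability at least $1/2$. On the other hand, any policy with $3k$ successes gives $h(u^b)\le11\gamma<5\beta/12$ by (5.1). There are $5k'/3>5k/12$ clauses, so $b$ violates less than a fraction $\beta$ of them. The scheme therefore distinguishes the two cases.

Here $M=O(k)$ and $1/\varepsilon=\Theta(\log k)$, so the supposed running time is $\exp(k^{o(1)})$. Such a bound for an NP-hard problem contradicts randomized ETH. □

The exponent of order $\varepsilon^{-2}$ in the piecewise linear case of Theorem 2 is thus matched by part (a). For general convex costs, the logarithm of the best exponent lies between constant multiples of $\varepsilon^{-1}$ and $\varepsilon^{-1}\log\varepsilon^{-1}$ for small $\varepsilon$. Whether the logarithmic factor can be removed is left open.
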